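# Sharp smoothing conditions for the penalized partial likelihood estimator of time-dependent covariate effects

Claude

*Autonomous unpublished manuscript*

The maximum penalized partial likelihood estimator of a time-varying coefficient $\beta_0(t)$ in the Cox model is studied for any fixed number of covariates and any penalty order $m\ge1$. Let $\alpha$ be the penalty weight, put $h=\alpha^{1/2m}$, and suppose $h\le n^{-\kappa}$ for some $\kappa>0$. The model is assumed only on an interval on which the covariates and baseline hazard are bounded, $\beta_0$ is continuous and the information is bounded below. Inside that interval the estimator is pointwise consistent if and only if $nh\to\infty$, and locally uniformly consistent if and only if $nh/\log n\to\infty$. The studentized estimator satisfies a Berry–Esseen bound of order $(nh)^{-1/2}\log(nh)$ plus a bias term. When the assumptions hold throughout follow-up and the covariates are fixed in time, consistency and asymptotic normality about $\beta_0(t)$ hold for all $\beta_0$ in the Sobolev space $H^m$ exactly when $n\alpha=O(1)$ and $nh\to\infty$. A uniform Gaussian approximation is obtained when $nh/\log n\to\infty$.

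*Key words and phrases.* Cox model, time-varying coefficient, smoothing spline, consistency, Berry–Esseen bound, strong approximation.

## 1. The model

We study censored failure times for which an individual with $p$-vector of covariates $Z$ has hazard

$$\lambda(t\mid Z)=\lambda_0(t)\exp[\beta_0(t)^TZ(t)],\qquad 0\le t\le1, \tag{1.1}$$

with $\lambda_0$ and $\beta_0$ unknown. Constant $\beta_0$ gives the model of Cox (1972). Zucker and Karr (1990) proposed to estimate $\beta_0$ by penalized partial likelihood, and proved uniform consistency and, for one covariate, asymptotic normality. Our purpose is to determine the amounts of smoothing for which these conclusions are true.

Other estimators have been studied since. Murphy and Sen (1991) used a histogram sieve. Cai and Sun (2003) proved asymptotic normality of a local linear estimator, and Tian, Zucker and Wei (2005) constructed simultaneous bands from a kernel-weighted partial likelihood. These estimators of $\beta_0(t)$ use only failures near $t$. The penalized estimator solves one nonlinear problem involving all the failures, and our main task is to show that it is nevertheless local.

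The data are $n$ i.i.d. triplets $(T_i,D_i,Z_i)$. Here $T_i\le1$ is the follow-up time, $D_i$ indicates an observed failure, and $Z_i$ is a predictable covariate process, possibly constant. Put $N_i(s)=1(T_i\le s,D_i=1)$ and $Y_i(s)=1(T_i\ge s)$. We say that (1.1) holds on an interval $J$ if $N_i$ has intensity $Y_i(s)\lambda(s\mid Z_i)$ there, as in Andersen and Gill (1982). The corresponding martingale on $J$ is $M_i$. The averages of the $N_i$ and $M_i$ are $\bar N$ and $\bar M$, which we also treat as measures.

Section 2 defines the estimator and compares our results with earlier ones. Section 3 gives notation and assumptions, and Section 4 gives preliminary lemmas and existence. Consistency is treated in Section 5 and asymptotic normality in Section 6. Section 7 concerns variance estimation, Section 8 the uniform Gaussian approximation, and Section 9 extensions and limitations.

## 2. The estimator and the range of smoothing

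Let $H^m$ be the Sobolev space of $\mathbf R^p$-valued functions on $[0,1]$, and let $[f,g]=\int_0^1f^{(m)T}g^{(m)}$. The maximum penalized partial likelihood estimator (MPPLE) $\hat\beta$ minimizes over $H^m$

$$H(\beta)=\frac\alpha2[\beta,\beta]+\frac1n\sum_{i=1}^nD_i\ell_i(\beta(T_i)),\qquad \ell_i(x)=\log\sum_{j=1}^nY_j(T_i)e^{x^TZ_j(T_i)}-x^TZ_i(T_i). \tag{2.1}$$

Set $\hat\beta=0$ if there is no unique minimizer. Throughout,

$$h=\alpha^{1/2m},\qquad k=nh$$

are the effective bandwidth and the effective local sample size.

For comparison, take $\alpha=n^{-\theta}$ and $\beta_0\in H^m$, and let Assumptions A and B below hold on $[0,1]$, with covariates fixed in time. Zucker and Karr proved uniform consistency for $m\ge3$ and $0<\theta<m/2$. Their normality theorem requires $p=1$, an information function with $2m-1$ continuous derivatives, and

$$\frac{2m}{2m-1}<\theta<\frac{2m}{7},$$

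a range that is empty unless $m\ge5$. They left open both the case $p>1$ and a Gaussian approximation of the whole process. We obtain the following.

1. Uniform consistency holds for $0<\theta<2m$ and fails for $\theta\ge2m$ (Theorem 1).
2. Consistency and normality about $\beta_0(t)$ hold for all $\beta_0\in H^m$ if and only if $1\le\theta<2m$ (Theorem 3).
3. The normal approximation has an explicit error bound, also after studentization (Theorems 2 and 4), and a version for the whole process (Theorem 5).

These results hold for all $p\ge1$ and $m\ge1$, so they include cubic splines. They require no continuity of the information function.

The closest general theory known to us is that of Shang and Cheng (2013) for penalized likelihood regression. Their pointwise limit theorem assumes, among other conditions, $nh^2\to\infty$ and uniformly bounded eigenfunctions. Hao, Liu, Xu and Zhao (2021) take a related approach to the Cox model with a functional covariate. Silverman (1982), Cox and O'Sullivan (1990) and O'Sullivan (1993) analyze penalized likelihoods by linearization in a global norm. For least squares splines, which are linear in the responses, Nychka (1995) proved exponential bounds on the weight function. Eggermont and LaRiccia (2006) proved uniform error bounds for such splines without smoothness of the design density. We take from these papers the use of the exact reproducing kernel as the leading term.

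A linearization in the uniform norm cannot cover the whole range $k\to\infty$, because $\hat\beta$ is not uniformly consistent on any interval when $k=O(\log n)$. We instead bound the error at $t$ by a maximal function of the data at $t$, passing from long intervals to short ones. The scheme is the Caccioppoli–Campanato iteration of elliptic regularity theory [Giaquinta (1983)], stopped at a small scale as in Avellaneda and Lin (1987) and Armstrong and Smart (2016). The particular difficulty here is that $\ell_i$ grows only linearly, so its curvature is lost wherever $\hat\beta$ is large.

## 3. Notation, assumptions and preliminaries

*Notation.* Let $A(x;s)$ and $V(x;s)$ be the mean and covariance matrix of the $Z_i(s)$ under weights proportional to $Y_i(s)e^{x^TZ_i(s)}$. Both are zero if nobody is at risk. Write $A(\beta,s)=A(\beta(s);s)$, and likewise for $V$. Define

$$s_0(s)=E[Y(s)e^{\beta_0(s)^TZ(s)}],$$

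and let $a(s)$ and $v(s)$ be the mean and covariance matrix of $Z(s)$ under the density $Y(s)e^{\beta_0(s)^TZ(s)}/s_0(s)$. Put

$$\pi=\lambda_0s_0,\qquad w=\pi v,\qquad e_n=(\log n/n)^{1/2},\qquad \psi(\nu)=\min(\nu,\nu^2).$$

*Assumptions.* Fix a nondegenerate closed interval $J\subset[0,1]$.

**Assumption A.** Model (1.1) holds on $J$. On $J$ the function $\beta_0$ is continuous, and $|Z|$, $|\beta_0|$ and $\lambda_0$ are at most $B$.

**Assumption B.** For $s\in J$, $w(s)\ge w_0\mathbf I$, where $w_0>0$.

**Assumption C.** $h\le n^{-\kappa}$ for some $\kappa\in(0,1)$.

These are in force except in Theorem 3, which has its own hypotheses. Nothing is assumed about the hazard or the size of the covariates outside $J$. The weight $\alpha$ is deterministic unless stated otherwise.

Let $I_r(t)=[t-r,t+r]\cap[0,1]$. For a fixed $\delta\in(0,\frac12]$, let $J_\delta=\{t\in J:I_\delta(t)\subset J\}$. If $J=[0,1]$, then $J_\delta=[0,1]$, endpoints included. Positive constants $c$ and $C$ depend only on $m,p,B,w_0,J,\delta,\kappa$. Assertions are made for $n$ beyond a threshold that may also depend on $\beta_0$.

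*Preliminaries.* On $J$, the functions $s_0$ and $\pi$ and the eigenvalues of $v$ and $w$ lie in $[c,C]$. The derivative of $A$ in $x$ is $V$, and $V$ is bounded and Lipschitz in $x$. Comparison of the weights gives

$$V(x';s)\ge e^{-2B|x-x'|}V(x;s). \tag{3.1}$$

Observed failure times have subdensity $\pi$ on $J$. For a failure in $J$, put $\xi_i=Z_i(T_i)-a(T_i)$. By the compensation formula, given $D_i=1$ and $T_i=s$, the vector $\xi_i$ has mean zero and covariance $v(s)$.

For an interval $I$, define the scale-invariant norm

$$\|f\|_I=\sup_I|f|+|I|^{m-1/2}\|f^{(m)}\|_{L^2(I)}.$$

Rescaling the Sobolev and interpolation inequalities of the unit interval gives, for $s,s'\in I$,

$$\|fg\|_I\le C\|f\|_I\|g\|_I,\qquad \int_I|f'|\le C\|f\|_I,\qquad |f(s)-f(s')|\le C\Big(\frac{|s-s'|}{|I|}\Big)^{1/2}\|f\|_I. \tag{3.2}$$

It also gives, for $0\le j<m$, $\tau>0$ and a subinterval $I'$ with $|I'|\ge|I|/4$,

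$$|I|^{j-1/2}\|f^{(j)}\|_{L^2(I)}\le\tau|I|^{m-1/2}\|f^{(m)}\|_{L^2(I)}+C_\tau\sup_I|f|, \tag{3.3}$$

$$\|f\|_I\le C\big(|I'|^{-1/2}\|f\|_{L^2(I')}+|I|^{m-1/2}\|f^{(m)}\|_{L^2(I)}\big). \tag{3.4}$$

A *cutoff at scale $r$* is a smooth function $\chi$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le Cr^{-j}$ for $j\le2m$.

Bias will be measured by

$$b=\min_{f\in H^m(J)}\Big\{\sup_J|f-\beta_0|+h^{m-1/2}\sup_{I\subset J,\,|I|=h}\|f^{(m)}\|_{L^2(I)}\Big\}. \tag{3.5}$$

The minimum is attained by weak compactness; let $\beta_*$ be a minimizer. Polynomial approximation shows that $b\to0$ as $h\to0$. Moreover,

$$b=o(h^{m-1/2})\ \text{ if }\beta_0\in H^m(J),\qquad b=O(h^\gamma)\ \text{ if $\beta_0$ is Hölder of order }\gamma\le m. \tag{3.6}$$

For the first bound, take $f=\beta_0$ and use absolute continuity of the integral. For the second, extend $\beta_0$ to the line and convolve it, at bandwidth $h$, with a smooth compactly supported kernel of order $m$.

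## 4. Preliminary lemmas and existence of the MPPLE

For a measurable $g$ with $|g|\le C$, let $X^g$ be the random measure on $J$ obtained by subtracting its expectation from

$$F\mapsto n^{-1}\sum_iD_i\,g(T_i,Z_i(T_i))\,1(T_i\in F).$$

Three cases are

$$dX_0=d\bar N-\pi\,ds,\qquad X_1(F)=n^{-1}\sum_iD_i\xi_i1(T_i\in F),\qquad dX_2=v\,d\bar N-w\,ds.$$

Let $|X|_I$ be the supremum of $|X(I')|$ over subintervals $I'$ of $I$. Define

$$\Delta(I)=\frac{|X_0|_I+|X_1|_I+|X_2|_I}{|I|},\qquad \Delta^*(t)=\sup\{\Delta(I):t\in I\subset J,\ |I|\ge h\}.$$

Integration by parts gives, for random as well as deterministic $f$,

$$\Big|\int_If\,dX\Big|\le C|X|_I\Big(\sup_I|f|+\int_I|f'|\Big)\le C|X|_I\|f\|_I. \tag{4.1}$$

**Lemma 1.** *The following hold for every $n$ and $\nu>0$.*

(a) *If the $f_i$ are predictable, vanish off $J$, and satisfy $|f_i|\le C/r$ and $\int|f_i|\le C$, then*
$$P\Big\{\sup_t\Big|n^{-1}\sum_i\int_0^tf_i\,dM_i\Big|>\nu\Big\}\le Ce^{-cnr\psi(\nu)}.$$

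(b) *For $I\subset J$, $P\{|X^g|_I>\nu|I|\}\le Ce^{-cn|I|\psi(\nu)}$.*

(c) *For $t\in J$, $P\{\Delta^*(t)>\nu\}\le Ce^{-ck\psi(\nu)}$.*

(d) *With probability at least $1-C/n$, $|X^g|_I\le Ce_n|I|^{1/2}$ for all $I\subset J$ with $n|I|\ge\log n$.*

**Proof.** A real martingale starting at zero, with jumps at most $d$ and predictable variation at most $\sigma^2$, leaves $[-\nu,\nu]$ with probability at most $2\exp[-\nu^2/\{2(d\nu+\sigma^2)\}]$ [van de Geer (1995), Lemma 2.1]. In (a), both $d$ and $\sigma^2$ are at most $C/(nr)$.

For (b), write $X^g(I')=n^{-1}\sum_i\int_{I'}g\,dM_i+\int_{I'}\zeta(s)\,ds$, where $\zeta(s)$ is a centered average of $n$ bounded i.i.d. variables. Part (a) handles the first term. Hoeffding's inequality gives $E\exp(cn|\zeta(s)|^2)\le2$. By Jensen's inequality the same holds for $|I|^{-1}\int_I|\zeta|$, which handles the second term.

Each interval in the definition of $\Delta^*(t)$ lies in an interval $J\cap[t-2^jh,t+2^jh]$, $j\ge0$, that is at most four times as long and has length at least $2^{j-1}h$. Summing (b) over these intervals proves (c) when $k\psi(\nu)\ge1$, and otherwise (c) is trivial.

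For (d), apply (b) to the $O(n^2)$ intervals with endpoints on a grid of mesh $|J|/n$, and enlarge a general interval to one of these. □

**Lemma 2.** *There is an event $\Omega_n$, not depending on $\alpha$, with $P(\Omega_n)\ge1-C/n$, on which the following hold. The bound of Lemma 1(d) is valid for $X_0$, $X_1$ and $X_2$. The predictable set $\mathcal B$ of $s\in J$ at which*

$$|A(\beta_0,s)-a(s)|+|V(\beta_0,s)-v(s)|\le Ce_n \tag{4.2}$$

*fails contains no failure time and has Lebesgue measure at most $n^{-2}$. At each failure time $s\in J$,*

$$y^T[A(x+y;s)-A(x;s)]\ge c\,\psi(|y|),\qquad |x|\le B+1,\ y\in\mathbf R^p. \tag{4.3}$$

**Proof.** For fixed $s$, Hoeffding's inequality and $s_0\ge c$ show that (4.2) fails with probability at most $Cn^{-3}$. The same is true at $s=T_i$ conditionally on individual $i$, who contributes $O(1/n)$ to each average. A union bound over $i$ and Markov's inequality for $|\mathcal B|$ give the assertions on $\mathcal B$.

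By (4.2) and (3.1), $V(x;s)\ge c\mathbf I$ for $|x|\le B+2$. The left side of (4.3) is $\int_0^1y^TV(x+\tau y;s)y\,d\tau$, and it suffices to keep the range $\tau\le\min(1,1/|y|)$. □

**Lemma 3.** *On $\Omega_n$, $H$ has a unique minimizer for every $\alpha>0$. It satisfies $\alpha[\hat\beta,\hat\beta]\le2\log n$ and*

$$\alpha[\hat\beta,f]=\frac1n\sum_i\int f^T[Z_i-A(\hat\beta,s)]\,dN_i,\qquad f\in H^m. \tag{4.4}$$

**Proof.** Each $\ell_i$ is convex, Lipschitz and nonnegative, and $\ell_i(0)\le\log n$. For a failure in $J$, integrating (4.3) from $\beta_0(T_i)$ and using (4.2) gives $\ell_i(x)\ge c|x|-\xi_i^Tx-C$. Since $\Delta(J)\le Ce_n$, the first inequality in (4.1) shows that for polynomials $\phi$ of degree less than $m$,

$$H(\phi)\ge c\int_J|\phi|\pi-Ce_n\|\phi\|_J-C\ge c\|\phi\|_J-C.$$

If $\phi$ is the Taylor polynomial of $\beta$ at zero of degree $m-1$, then $\sup|\beta-\phi|\le[\beta,\beta]^{1/2}$. Hence

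$$H(\beta)\ge H(\phi)-\Lambda[\beta,\beta]^{1/2}+\tfrac12\alpha[\beta,\beta],$$

where $\Lambda<\infty$ is the largest Lipschitz constant of the $\ell_i$. Thus $H$ is coercive, convex and continuous, and has a minimizer.

The bound on $\Delta(J)$ also provides $m$ distinct failure times in $J$. At each of them $V(x;s)$ is positive definite for all $x$, so $H$ is strictly convex. Finally, $H(\hat\beta)\le H(0)\le\log n$, and (4.4) is the first-order condition. □

## 5. Consistency of the MPPLE

The following pathwise bound underlies all our positive results. Failures outside $J$ enter its proof only through the inequality $\alpha[\hat\beta,\hat\beta]\le2\log n$.

**Proposition 1.** *There is a constant $c_*>0$ such that on $\Omega_n$, for every $\alpha$ with $h\le n^{-\kappa}$ and every $t\in J_\delta$ with $\Delta^*(t)\le c_*$,*

$$\|\hat\beta-\beta_*\|_{I_{4h}(t)}\le C[\Delta^*(t)+b+e_n]. \tag{5.1}$$

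**Proof.** Put $u=\hat\beta-\beta_*$, $\varepsilon=\Delta^*(t)+b+e_n$ and $I_r=I_r(t)$. For $h\le r\le\delta$, note that $r\le|I_r|\le2r$ and define

$$q=(r/h)^{2m},\qquad Q(r)=r^{m-1/2}\|u^{(m)}\|_{L^2(I_r)},\qquad \bar Q(r)=Q(r)/q,\qquad U=\sup_{I_{r/2}}|u|.$$

Write $Q=Q(r)$ and $\mu=\|u\|_{I_r}$. By (3.4), $\mu\le C(U+Q)$.

If $f\in H^m$ vanishes off $I_r$, then (4.4) reads

$$\alpha[u,f]+\int f^T[A(\hat\beta,s)-A(\beta_*,s)]\,d\bar N=-\alpha[\beta_*,f]+\int f^TdX_1+\int f^T[a-A(\beta_*,s)]\,d\bar N. \tag{5.2}$$

By (3.5), $\|\beta_*^{(m)}\|_{L^2(I_r)}\le Cbr^{1/2}h^{-m}$. Also $\bar N(I_r)\le Cr$. Together with (4.1) and (4.2), these facts bound the right side of (5.2) in absolute value by $Cr\varepsilon\|f\|_{I_r}$. We shall take $f=\chi u$ with $\chi$ a cutoff. By (4.3), the integral on the left is then at least $c\int\chi\psi(|u|)\,d\bar N\ge0$.

Let $K\ge8$ be an integer to be chosen. Until it is chosen, constants without a subscript $K$ do not depend on it. In steps (i) and (ii) we suppose that

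$$r\ge Kh,\qquad \omega:=\bar Q(r)+\varepsilon\le K^{-3/2}. \tag{5.3}$$

(i) *The size of $u$.* Let $\chi$ be a cutoff at scale $r$ that equals one on $I_{r/2}$ and vanishes off $I_r$. Since $\alpha|[u,\chi u]|\le CrQ\mu/q$, (5.2) gives

$$\int_{I_{r/2}}\psi(|u|)\,d\bar N\le Cr\omega\mu.$$

Divide $I_{r/2}$ into $K$ equal pieces. If $c_*$ is a small enough multiple of $1/K$, each piece has $\bar N$-mass at least $cr/K$. It therefore contains a failure time at which $\psi(|u|)\le CK\omega\mu$. At that time, by (5.3),

$$|u|\le(CK\omega\mu)^{1/2}+CK\omega\mu\le C(K^{3/2}\omega+K^{-1/2}\mu).$$

By (3.2), $u$ oscillates by at most $CK^{-1/2}\mu$ on each piece. Hence $U\le CK^{3/2}\omega+CK^{-1/2}(U+Q)$. For large $K$ the term in $U$ can be absorbed on the left. Since $q\ge K^2$, we obtain

$$U\le C(K^{3/2}\varepsilon+K^{-1/2}Q). \tag{5.4}$$

(ii) *The roughness of $u$.* Now let $\chi$ equal one on $I_{r/4}$ and vanish off $I_{r/2}$, and drop the nonnegative integral on the left of (5.2). Leibniz's rule gives

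$$\alpha\int\chi|u^{(m)}|^2\le C\alpha\|u^{(m)}\|_{L^2(I_r)}\sum_{j<m}r^{j-m}\|u^{(j)}\|_{L^2(I_{r/2})}+Cr\varepsilon\mu.$$

Multiply by $q/r$, and apply first (3.3) on $I_{r/2}$ and then (5.4):

$$\begin{aligned}Q(r/4)^2&\le CQ(\tau Q+C_\tau U)+Cq\varepsilon(U+Q)\\&\le(C\tau+C_\tau K^{-1/2})Q^2+C_{\tau,K}(q\varepsilon Q+q\varepsilon^2).\end{aligned}$$

Let $\eta=16^{-m}4^{-1/\kappa}$. Choose $\tau$, and then $K$, so that the coefficient of $Q^2$ is at most $\eta^2/2$. Young's inequality yields $Q(r/4)\le\eta Q+Cq\varepsilon$. Equivalently, for some $C_1\ge1$,

$$\bar Q(r/4)\le4^{-1/\kappa}\bar Q(r)+C_1\varepsilon. \tag{5.5}$$

(iii) *Iteration.* Let $q_0=K^{-3/2}/2$. By Lemma 3, for large $n$,

$$\bar Q(\delta)=\alpha\delta^{-m-1/2}\|u^{(m)}\|_{L^2(I_\delta)}\le C[(\alpha\log n)^{1/2}+bh^m]\le q_0.$$

For small $c_*$ and large $n$, also $\varepsilon\le q_0/(2C_1)$. Then (5.5) preserves the inequality $\bar Q\le q_0$, so (5.3) holds at every $r=4^{-j}\delta\ge Kh$. The smallest such $r$ is less than $4Kh$, and there

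$$\bar Q(r)\le(r/\delta)^{1/\kappa}+2C_1\varepsilon\le C/n+2C_1\varepsilon\le C\varepsilon.$$

At this scale $q\le(4K)^{2m}$. Thus $Q\le C\varepsilon$, and $U\le C\varepsilon$ by (5.4). Since $I_{4h}\subset I_{r/2}$, (5.1) follows. □

The next two propositions show what happens when there is too little smoothing.

**Proposition 2.** *If $k$ does not tend to infinity, then $\hat\beta(t)$ is inconsistent for almost every $t\in J$.*

**Proof.** Pass to a subsequence on which $k$ is bounded. Let $I\subset J$ have length $1/n$. Since $c\le\pi\le C$ and $v\ge c\mathbf I$, the following event has probability at least $c$: $\Omega_n$ holds, $I$ contains exactly one failure time $T_i$, it lies in the middle third, and $|\xi_i|\ge c$. On this event, (4.4) shows that $\hat\beta$ is a polynomial of degree less than $2m$ on each component of $I\setminus\{T_i\}$.

Fix $\eta>0$, and suppose that $|\hat\beta-\beta_0|\le\eta$ on $I$ except on a set of measure at most $|I|/6$. For large $n$, $|\hat\beta-\beta_0(T_i)|\le2\eta$ on at least half of each component. Remez's inequality for polynomials gives $\sup_I|\hat\beta-\beta_0(T_i)|\le C\eta$.

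Let $\chi$ be a cutoff at scale $1/n$, supported inside $I$ and equal to one on the middle third. Integrating by parts in (4.4),

$$|Z_i(T_i)-A(\hat\beta,T_i)|=n\alpha\Big|\int[\hat\beta-\beta_0(T_i)]\chi^{(2m)}\Big|\le Ck^{2m}\eta.$$

Thus $|\xi_i|\le C(1+k^{2m})\eta+Ce_n$, a contradiction if $\eta$ is small.

For such an $\eta$, the function $p_n(s)=P\{|\hat\beta(s)-\beta_0(s)|>\eta\}$ therefore satisfies $\int_Ip_n\ge c|I|$. It follows that $\liminf\int_Fp_n\ge c|F|$ for finite unions of intervals $F\subset J$, and by approximation for all measurable $F\subset J$. For $F=\{s:p_n(s)\to0\}$, bounded convergence forces $|F|=0$. □

**Proposition 3.** *For every nondegenerate interval $J'\subset J$, with probability tending to one,*

$$\sup_{J'}|\hat\beta-\beta_0|\ge c\min\{1,(\log n/k)^{1/2}\}. \tag{5.6}$$

**Proof.** Denote the supremum by $d$, and put $r=\max(h,\log n/n)$. Choose disjoint intervals $I\subset J'$ of length $r$, at least $|J'|n^\kappa/2$ in number. For each, take a cutoff $\chi_I$ at scale $r$, supported inside $I$ and equal to one on the middle third.

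Call $I$ regular if it contains at most $Cnr$ failures, at least $cnr$ of them in the middle third. By the inequalities of Chebyshev and Markov, at least half the intervals are regular with probability tending to one. Using first coordinates, put

$$S_I=\sum_iD_i\chi_I(T_i)\xi_{i1},\qquad \mu_I=(-1)^mn\alpha\int\beta_{01}\chi_I^{(2m)}.$$

On $\Omega_n$, integration by parts in (4.4) and $\alpha\le r^{2m}$ give, for regular $I$,

$$|S_I-\mu_I|\le Cnr(d+e_n). \tag{5.7}$$

Condition on all the $(T_i,D_i)$. The $\xi_i$ are then independent, bounded and centered. Split the failures in a regular $I$ into $l=\lfloor\eta\log n\rfloor$ groups, sharing those in the middle third as equally as possible. For small $\eta$, each group sum has variance $\sigma^2\ge cnr/l\ge c$ and fourth moment at most $C\sigma^4$, with constants not depending on $\eta$. Its positive and negative parts thus have mean at least $c\sigma$. By the Paley–Zygmund inequality, each part exceeds $c\sigma$ with probability at least some $c_2>0$.

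Requiring every group sum to deviate in the direction opposite to the sign of $\mu_I$ shows that

$$|S_I-\mu_I|\ge c(lnr)^{1/2}$$

with conditional probability at least $c_2^{\,l}$. This is at least $n^{-\kappa/2}$ for small $\eta$. The $S_I$ are conditionally independent, so with probability tending to one the inequality holds for some regular $I$. Now (5.7) gives $d+e_n\ge c\{\log n/(nr)\}^{1/2}$. The term $e_n$ is negligible because $r\to0$. □

Together these propositions give the main result of the section.

**Theorem 1.** *Let Assumptions A–C hold, with any $m\ge1$ and $p\ge1$.*

(a) *If $k\to\infty$, then $\hat\beta(t)-\beta_0(t)=O_P(k^{-1/2}+b)$ at every $t\in J_\delta$. Otherwise $\hat\beta(t)$ is inconsistent at almost every $t\in J$.*

(b) *With probability at least $1-C/n$, simultaneously for all $\alpha$ with $C\log n/n\le h\le n^{-\kappa}$,*

$$\sup_{J_\delta}|\hat\beta-\beta_0|\le C[(\log n/k)^{1/2}+b]. \tag{5.8}$$

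(c) *On any nondegenerate interval in $J_\delta$, $\hat\beta$ is uniformly consistent if and only if $k/\log n\to\infty$. In that case, if $kb^2=O(\log n)$, the uniform error has exact order $(\log n/k)^{1/2}$ in probability.*

**Proof.** Since $e_n\le k^{-1/2}$, part (a) follows from Propositions 1 and 2 and Lemma 1(c). On $\Omega_n$ we have $\sup_t\Delta^*(t)\le C(\log n/k)^{1/2}$ whenever $k\ge\log n$, so Proposition 1 gives (b). Part (c) follows from (b) and Proposition 3. □

For $\beta_0\in H^m$, the choice $\alpha=\log n/n$ gives the uniform rate $(\log n/n)^{(2m-1)/4m}$. The bound in Theorem 2 of Zucker and Karr is never smaller in order than $n^{-(2m-2)/4m}$. For Hölder smoothness $\gamma\le m$, the best $h$ in (5.8) gives $(\log n/n)^{\gamma/(2\gamma+1)}$, the rate that Stone (1982) showed to be optimal in regression. Part (b) also applies to any data-dependent $\alpha$ in the stated range.

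## 6. Asymptotic normality of the MPPLE

On $H^m(J)$ define

$$\langle f,g\rangle=\int_J\big(\alpha f^{(m)T}g^{(m)}+f^Twg\big),$$

and write $\langle f,g\rangle_F$ for the same integral over a subset $F$. Let $R_t$ be the $p\times p$ reproducing kernel, so that $\langle f,R_ty\rangle=y^Tf(t)$ for $y\in\mathbf R^p$. Forms with a matrix argument are read column by column; thus $\langle f,R_t\rangle=f(t)$. Put

$$\beta_\alpha(t)=\int_JR_t^Tw\beta_0,\qquad \Sigma_n(t)=\frac1n\int_JR_t^TwR_t.$$

For $p=1$ and $J=[0,1]$, these are the $\beta_\alpha(t)$ and $\sigma_n^2(t)/n$ of Zucker and Karr.

Divide $J$ into $\lfloor|J|/h\rfloor$ equal cells $\Gamma_j$, numbered consecutively so that $t\in\Gamma_0$. The obstacle to the multivariate case identified by Zucker and Karr was their variance bound (7.7). We prove it, as (6.2) below, by an energy argument that uses no eigenfunctions. The decay estimate uses the familiar hole-filling device.

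**Lemma 4.** *Under Assumptions A and B, for all small $h$ and all $t\in J$,*

$$\|R_t\|_{\Gamma_j}\le Ch^{-1}e^{-c|j|}, \tag{6.1}$$

$$c\mathbf I\le k\Sigma_n(t)\le C\mathbf I, \tag{6.2}$$

$$|\beta_\alpha(t)-\beta_0(t)|\le Cb. \tag{6.3}$$

**Proof.** By (3.4), on every cell,

$$ch\|f\|_{\Gamma_j}^2\le\langle f,f\rangle_{\Gamma_j}\le Ch\|f\|_{\Gamma_j}^2. \tag{6.4}$$

Let $G=R_ty$ with $|y|=1$. Then $\langle G,G\rangle=y^TG(t)\le Ch^{-1/2}\langle G,G\rangle^{1/2}$, so $\langle G,G\rangle\le C/h$.

Put $\mathcal E_j=\sum_{|i|\ge j}\langle G,G\rangle_{\Gamma_i}$. For $j\ge1$, let $\chi$ be a cutoff at scale $h$ that vanishes on the cells with $|i|<j$ and equals one on those with $|i|>j$. By (3.2) and (6.4),

$$0=\langle\chi G,G\rangle\ge\mathcal E_{j+1}-C(\mathcal E_j-\mathcal E_{j+1}).$$

Thus $\mathcal E_j$ decreases geometrically, which proves (6.1) and the upper bound in (6.2).

There is an $f$ with $f(t)=y$ and $\langle f,f\rangle\le Ch$, namely a suitable cutoff times $y$. From $\langle f,G\rangle=1$ and the Cauchy–Schwarz inequality, $y^TG(t)=\langle G,G\rangle\ge c/h$. By (3.2) and (6.1), $|G|\ge c/(2h)$ on a subinterval of $\Gamma_0$ whose length is a fixed multiple of $h$. Hence $\int G^TwG\ge c/h$, which completes (6.2).

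Finally, (3.5) and (6.1) give $\beta_*(t)=\langle\beta_*,R_t\rangle=\beta_\alpha(t)+O(b)$, and hence (6.3). □

Since $\hat\beta$ may be inaccurate far from $t$, we truncate the kernel. Let $t\in J_\delta$, $k\ge2$ and $j_0=\lceil K_1\log k\rceil$, with $K_1$ a large constant. Put $\tilde R=\chi R_t$, where $\chi$ is a cutoff at scale $h$ that equals one on the cells with $|j|<j_0$ and vanishes on those with $|j|>j_0$.

By Assumption C, the cells with $|j|\le j_0$ lie within $\delta/2$ of $t$. They are therefore contained in $J_{\delta/2}$, and the columns of $\tilde R$, extended by zero, belong to $H^m$. The kernel $\tilde R$ satisfies (6.1), and

$$\sum_jh\|R_t-\tilde R\|_{\Gamma_j}\le\frac Ck,\qquad |f(t)-\langle f,\tilde R\rangle|\le\frac Ck\max_{|j|\le j_0}\|f\|_{\Gamma_j}. \tag{6.5}$$

For the second bound, note that $f(t)=\langle\chi f,R_t\rangle$, and that the integrands of $\langle\chi f,R_t\rangle$ and $\langle f,\chi R_t\rangle$ differ only on $\Gamma_{\pm j_0}$.

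Let $dX_3=b^{-1}v(\beta_*-\beta_0)\,dX_0$, with $X_3=0$ if $b=0$. This is a measure $X^g$ with bounded $g$. Let $t_j$ be the midpoint of $\Gamma_j$, and define

$$\Omega(t,\nu)=\Omega_n\cap\{\Delta^*(t_j)\le\nu\text{ and }|X_3|_{\Gamma_j}\le\nu h\text{ for all }|j|\le j_0\},$$

$$\Psi=\frac1n\sum_i\int\tilde R^T[Z_i-A(\beta_0,s)]\,dN_i.$$

**Proposition 4.** *Let $t\in J_\delta$, $k^{-1/2}\le\nu\le c$ and $\rho=\nu+b$. On $\Omega(t,\nu)$,*

$$|\hat\beta(t)-\beta_\alpha(t)-\Psi|\le C\rho^2,\qquad \Big|\Psi-\int\tilde R^TdX_1\Big|\le Ce_n,\qquad |\Psi|\le C\nu.$$

**Proof.** Let $u=\hat\beta-\beta_*$, and recall that $e_n\le\nu$. Proposition 1, with $\delta/2$ for $\delta$, gives $\|u\|_{\Gamma_j}\le C\rho$ for $|j|\le j_0$. On these cells $|\hat\beta-\beta_0|\le C\rho$, $\|\hat\beta\|_{\Gamma_j}\le C$ and $\bar N(\Gamma_j)\le Ch$. In particular $\int|\tilde R|\,d\bar N\le C$. The last two assertions now follow from (4.2), (4.1) and (6.1).

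By (6.5),

$$\hat\beta(t)=\alpha[\hat\beta,\tilde R]+\int\tilde R^Tw\hat\beta+O(1/k).$$

By (4.4), (4.2) and a Taylor expansion of $A$,

$$\alpha[\hat\beta,\tilde R]=\Psi-\int\tilde R^Tv(\hat\beta-\beta_0)\,d\bar N+O(\rho^2).$$

Substituting $v\,d\bar N=w\,ds+dX_2$ gives

$$\hat\beta(t)=\Psi+\int\tilde R^Tw\beta_0-\int\tilde R^T(dX_2)u-b\int\tilde R^TdX_3+O(\rho^2).$$

The second term on the right is $\beta_\alpha(t)+O(1/k)$. Applying (4.1) cell by cell shows that the next two terms are $O(\nu\rho)$. □

Let $d_{\rm c}(S)$ be the supremum, over convex sets $F\subset\mathbf R^p$, of the absolute difference between $P\{S\in F\}$ and the $N(0,\mathbf I)$ probability of $F$.

**Theorem 2.** *Let Assumptions A–C hold, with any $m\ge1$ and $p\ge1$, and let $k\ge2$. Uniformly in $t\in J_\delta$,*

$$d_{\rm c}\big(\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_\alpha(t)]\big)\le C\Big(\frac{\log k}{\sqrt k}+\sqrt k\,b^2\Big), \tag{6.6}$$

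$$d_{\rm c}\big(\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_0(t)]\big)\le C\Big(\frac{\log k}{\sqrt k}+\sqrt k\,b\Big). \tag{6.7}$$

**Proof.** We may assume that $k$ exceeds a large constant, since otherwise the bounds are trivial. Take $\nu=K_2(\log k/k)^{1/2}$ with $K_2$ large. By Lemma 1, $\Omega(t,\nu)$ has probability at least $1-C/k$.

The compensators in $\Psi$ sum to zero by the definition of $A$. Therefore

$$\Psi=\Psi_0-\int\tilde R^T[A(\beta_0,s)-a]\,d\bar M,\qquad \Psi_0=\frac1n\sum_i\zeta_i,\qquad \zeta_i=\int\tilde R^T(Z_i-a)\,dM_i.$$

On $\Omega_n$, the part of the $\bar M$-integral over $\mathcal B$ has no jumps and is at most $Ch^{-1}n^{-2}$. By Lemma 1(a) with $r=h$, the remaining part is at most $e_n\nu\le\nu^2$, except with probability $C/k$.

The $\zeta_i$ are i.i.d. and centered, and $\Psi_0$ has covariance $\tilde\Sigma=n^{-1}\int\tilde R^Tw\tilde R$. By (6.5), $k|\tilde\Sigma-\Sigma_n(t)|\le C/k$. Proposition 4 and (6.2) now show that, except with probability $C/k$,

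$$\big|\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_\alpha(t)]-\tilde\Sigma^{-1/2}\Psi_0\big|\le C\sqrt k\,\rho^2. \tag{6.8}$$

Bentkus (2003) proved that the normalized sum of $n$ i.i.d. centered vectors with identity covariance and third absolute moment $\mu_3$ has $d_{\rm c}\le400p^{1/4}\mu_3n^{-1/2}$. Since $N_i$ jumps at most once,

$$E|\zeta_i|^3\le C\Big(1+\int|\tilde R|^3\Big)\le Ch^{-2}.$$

Also $\operatorname{Cov}\zeta_i\ge ch^{-1}\mathbf I$. Thus $\mu_3\le Ch^{-1/2}$, and $d_{\rm c}(\tilde\Sigma^{-1/2}\Psi_0)\le Ck^{-1/2}$.

The $\eta$-neighborhood of the boundary of a convex set has standard normal probability at most $C\eta$ [Ball (1993)]. Hence (6.8) gives (6.6), and (6.7) follows from (6.3). □

Bound (6.6) covers the choice of $\alpha$ that balances $b^2$ against the variance $1/k$. Also, if $k\to\infty$, $k=O(\log n)$ and $kb^2\to0$, then $\hat\beta$ is asymptotically normal at every point of $J_\delta$ although it is uniformly consistent on no subinterval.

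We can now identify the exact range in the setting of Zucker and Karr.

**Theorem 3.** *Let $m,p\ge1$ and $J=[0,1]$. Let the covariates be constant in time, with failure and censoring times conditionally independent given $Z$. Fix $\lambda_0$ and the joint law of $Z$ and the censoring time, and suppose that Assumptions A and B hold when $\beta_0=0$. Let $\alpha\to0$ and $t\in[0,1]$. Then the following are equivalent.*

(i) *For every $\beta_0\in H^m$, $\hat\beta(t)$ is consistent and*
$$\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_0(t)]\to_dN(0,\mathbf I).$$

(ii) *$n\alpha=O(1)$ and $n\alpha^{1/2m}\to\infty$.*

**Proof.** A bounded change in $\beta_0$ changes $E[Y(s)\mid Z]e^{\beta_0(s)^TZ}$ by a factor bounded above and below. Thus Assumptions A and B hold for each $\beta_0\in H^m$, with constants depending on it. Under (ii), Assumption C holds, and $kb^2=o(n\alpha)\to0$ by (3.6). So (6.7) gives (i).

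Assume (i). The lower bound in (6.2), together with consistency, forces $k\to\infty$. The upper bound shows that $\sqrt k[\hat\beta(t)-\beta_0(t)]$ is tight for every $\beta_0$. Suppose that $n\alpha\to\infty$ along a subsequence, and restrict $n$ to it. Then $H^m$ is the union over integers $l$ of the sets

$$F_l=\big\{\beta:P_\beta\{|\hat\beta(t)-\beta(t)|\le lk^{-1/2}\}\ge\tfrac34\text{ for all }n\ge l\big\}.$$

The Kullback–Leibler divergence between samples with hazards $\lambda$ and $\lambda'$ is

$$nE\int_0^1Y[\lambda\log(\lambda/\lambda')-\lambda+\lambda'].$$

For coefficients $\beta,\beta'$ in a bounded set, this is at most a constant times $n\int|\beta-\beta'|^2$. In particular, for each $n$ the law of the sample is continuous in $\beta$ in total variation. So each $F_l$ is closed, and by Baire's theorem some $F_l$ contains a ball, with center $\beta$ say.

Let $r=n^{-1/2m}$, and let $\phi$ be smooth and compactly supported with $|\phi(0)|=1$. Put

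$$\beta'(s)=\beta(s)+\eta r^{m-1/2}\phi((s-t)/r).$$

For a small fixed $\eta$, $\beta'$ lies in the ball, and by Pinsker's inequality the two sample laws are within $\frac14$ in total variation. However,

$$\sqrt k\,|\beta'(t)-\beta(t)|=\eta(n\alpha)^{1/4m}\to\infty.$$

The events in the definition of $F_l$ for $\beta$ and $\beta'$ are therefore eventually disjoint. Their $P_\beta$-probabilities are at least $\frac34$ and $\frac12$, which is impossible. □

## 7. Estimation of the asymptotic covariance

The Hessian of $H$ at $\hat\beta$ is the form

$$\langle f,g\rangle_n=\alpha[f,g]+\int_0^1f^TV(\hat\beta,s)g\,d\bar N.$$

On $\Omega_n$ it is an inner product on $H^m$ equivalent to the usual one. Let $\hat R_t$ be its reproducing kernel, and define

$$\hat\Sigma_n(t)=\frac1n\int_0^1\hat R_t^TV(\hat\beta,s)\hat R_t\,d\bar N. \tag{7.1}$$

Set $\hat\Sigma_n(t)=\mathbf I$ if this is undefined or singular. The columns of $\hat R_t$ are natural splines with knots at $t$ and the failure times. Thus (7.1) is computed from a finite linear system and needs no estimate of $\lambda_0$.

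**Proposition 5.** *Under the conditions of Proposition 4, with $c$ small enough, $k|\hat\Sigma_n(t)-\Sigma_n(t)|\le C\rho$ on $\Omega(t,\nu)$.*

**Proof.** At failure times in the cells with $|j|\le j_0$, we have $V(\hat\beta,s)=v(s)+O(\rho)$. Hence, by (4.1),

$$\Big|\int_{\Gamma_j}f^TV(\hat\beta,s)g\,d\bar N-\int_{\Gamma_j}f^Twg\Big|\le C\rho h\|f\|_{\Gamma_j}\|g\|_{\Gamma_j}. \tag{7.2}$$

For small $\rho$, this and (6.4) give $h\|f\|_{\Gamma_j}^2\le C\langle f,f\rangle_n$ on those cells.

Let $|y|=1$, $\tilde G=\tilde Ry$ and $f=\hat R_ty-\tilde G$. By (6.5) and (7.2),

$$\begin{aligned}\langle f,f\rangle_n&=[y^Tf(t)-\langle f,\tilde G\rangle]+[\langle f,\tilde G\rangle-\langle f,\tilde G\rangle_n]\\&\le C\rho\max_{|j|\le j_0}\|f\|_{\Gamma_j}\le C\rho h^{-1/2}\langle f,f\rangle_n^{1/2}.\end{aligned}$$

Thus $\int f^TV(\hat\beta,s)f\,d\bar N\le\langle f,f\rangle_n\le C\rho^2/h$. By (7.2) and (6.5) again,

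$$\int\tilde G^TV(\hat\beta,s)\tilde G\,d\bar N=ny^T\Sigma_n(t)y+O(\rho/h)=O(1/h).$$

The Cauchy–Schwarz inequality gives $n|y^T[\hat\Sigma_n(t)-\Sigma_n(t)]y|\le C\rho/h$, as required. □

**Theorem 4.** *Let Assumptions A–C hold.*

(a) *For $k\ge2$, the bounds (6.6) and (6.7) remain true with $\hat\Sigma_n(t)$ in place of $\Sigma_n(t)$.*

(b) *Suppose that $k\to\infty$ and $kb^2\to0$. If $\hat\beta$ and $\hat\Sigma_n$ are computed with a data-dependent weight $\hat\alpha$ satisfying $\hat\alpha/\alpha\to_P1$, then for $t\in J_\delta$,*
$$\hat\Sigma_n(t)^{-1/2}[\hat\beta(t)-\beta_0(t)]\to_dN(0,\mathbf I).$$

**Proof.** On $\Omega(t,\nu)$ we have $|\hat\beta(t)-\beta_\alpha(t)|\le C\rho$. By Proposition 5 and (6.2), $|\hat\Sigma_n(t)^{-1/2}-\Sigma_n(t)^{-1/2}|\le C\sqrt k\rho$. So (6.8) holds with $\hat\Sigma_n(t)$, which proves (a).

For (b), keep $\beta_*$, $\tilde R$ and the cells as defined from $\alpha$. Changing $h$ by a factor of at most two changes $b$ and $\Delta^*$ by bounded factors. Proposition 1, with $\kappa/2$ for $\kappa$, holds for all weights at once. Together with (3.5), it therefore still gives, with probability tending to one,

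$$\|\hat\beta-\beta_*\|_{\Gamma_j}\le C[\Delta^*(t_j)+b+e_n],\qquad |j|\le j_0.$$

The only new term in the proof of Proposition 4 is $(\alpha-\hat\alpha)[\hat\beta,\tilde R]$. It is bounded by

$$C|\hat\alpha/\alpha-1|\sum_{|j|\le j_0}e^{-c|j|}[\Delta^*(t_j)+b+e_n]=o_P(k^{-1/2}),$$

because $E\Delta^*(t_j)\le Ck^{-1/2}$ by Lemma 1(c). In the proof of Proposition 5, the two forms differ on a cell by at most a further $C|\hat\alpha/\alpha-1|h\|f\|_{\Gamma_j}\|g\|_{\Gamma_j}$. Hence $k|\hat\Sigma_n(t)-\Sigma_n(t)|\to_P0$. The term $\Psi$ is unchanged, so the conclusion follows as in Theorem 2. □

## 8. Uniform Gaussian approximation

Silverman (1982) approximated his penalized density estimator by a Gaussian process. To do the same here, we reduce the score to $X_1$, which has independent increments after Poissonization.

We use the following case of Theorem 3 of Zaitsev (2002); Section 3 of that paper shows that its hypotheses cover these laws. Consider $n$ independent centered compound Poisson vectors in $\mathbf R^p$, with jumps bounded by $C$ and covariances between $c\mathbf I$ and $C\mathbf I$. They can be coupled with independent centered Gaussian vectors having the same covariances so that the largest difference of partial sums is $O_P(\log n)$.

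**Theorem 5.** *Let Assumptions A–C hold and let $k/\log n\to\infty$. For each $n$, the sample and a standard $p$-dimensional Brownian motion $W$ can be defined on one probability space so that*

$$\sup_{t\in J_\delta}\Big|\hat\beta(t)-\beta_\alpha(t)-n^{-1/2}\int_JR_t^Tw^{1/2}\,dW\Big|=O_P\Big(\frac{\log n}k+b^2+e_n\Big). \tag{8.1}$$

**Proof.** Take $\nu=C(\log n/k)^{1/2}$. By Lemma 1(d), with probability tending to one, $\Omega(t,\nu)$ holds for all $t\in J_\delta$ and $\Delta\le\nu$ on every cell. Proposition 4, (6.5) and (4.1) then give, uniformly in $t$,

$$\hat\beta(t)-\beta_\alpha(t)=\int_JR_t^TdX_1+O(\nu^2+b^2+e_n).$$

Put $dX^W=n^{-1/2}w^{1/2}dW$. By (6.1) and integration by parts, it suffices to construct $W$ so that

$$\max_j\,n|X_1-X^W|_{\Gamma_j}=O_P(\log n+ke_n). \tag{8.2}$$

Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n$. Define $X_1'$ like $X_1$, summing over the first $n'$ individuals but still dividing by $n$. With probability tending to one, $n''=|n'-n|\le ne_n$. Apply Lemma 1(b), conditionally on $n'$, to the $n''$ individuals by which the sums differ. A union bound over the cells gives

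$$\max_j\,n|X_1-X_1'|_{\Gamma_j}=O_P\big((ke_n\log n)^{1/2}+\log n\big)=O_P(ke_n+\log n).$$

Now divide $J$ into $n$ equal intervals $I$. The vectors $nX_1'(I)$ are independent, centered and compound Poisson, with jumps at most $2B$ and covariances $n\int_Iw$. Apply Zaitsev's theorem. On an enlarged space, realize the resulting Gaussian vectors as $nX^W(I)$.

The largest number of failures in any $I$ is $O_P(\log n)$, and $\max_In|X^W|_I=O_P(\sqrt{\log n})$. Thus $n|X_1'-X^W|_J=O_P(\log n)$, and (8.2) follows. □

If $kb^2=O(\log n)$, the error in (8.1) is of smaller order than the uniform error $(\log n/k)^{1/2}$ whenever $\hat\beta$ is uniformly consistent. It is of smaller order than the pointwise standard error if also $k/\log^2n\to\infty$.

## 9. Remarks on extensions

*Componentwise penalties.* Zucker and Karr allow the multivariate penalty $\sum_ja_j\int(\beta_j^{(m)})^2$ with fixed $a_j>0$. Replacing $\beta_j$ by $a_j^{1/2}\beta_j$ and $Z_j$ by $a_j^{-1/2}Z_j$ reduces it to (2.1), so our results cover it.

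*Degenerate or misspecified periods.* Assumption B fails on $[0,1]$ if, for example, the baseline hazard vanishes at zero or the probability of being at risk vanishes at one. Theorems 1, 2, 4 and 5 still apply inside any interval $J$ on which the assumptions hold. The estimator is computed from all the data, without knowledge of $J$, and (1.1) may be false outside $J$.

*Time-dependent covariates.* The proofs use no regularity of the covariate paths beyond predictability and boundedness on $J$. Covariates may jump at fixed visit times, which Zucker and Karr excluded, and the censoring distribution may have atoms.

*Limitations.* We have kept $p$ fixed, the covariates bounded on $J$, and the relative risk exponential. We have not shown that the factor $\log k$ in Theorem 2 is needed. The Gaussian process in Theorem 5 depends on the unknown $w$, and we have not treated the estimation of critical values for simultaneous bands.

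## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* **49** 423–481.

Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10** 411–420.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

Cai, Z. and Sun, Y. (2003). Local linear estimation for time-dependent coefficients in Cox's regression models. *Scand. J. Statist.* **30** 93–111.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

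Cox, D. R. (1972). Regression models and life-tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 220–237.

Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton Univ. Press.

Hao, M., Liu, K., Xu, W. and Zhao, X. (2021). Semiparametric inference for the functional Cox model. *J. Amer. Statist. Assoc.* **116** 1319–1329.

Murphy, S. A. and Sen, P. K. (1991). Time-dependent coefficients in a Cox-type regression model. *Stochastic Process. Appl.* **39** 153–180.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

O'Sullivan, F. (1993). Nonparametric estimation in the Cox model. *Ann. Statist.* **21** 124–145.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

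Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Tian, L., Zucker, D. and Wei, L. J. (2005). On the Cox model with time-varying regression coefficients. *J. Amer. Statist. Assoc.* **100** 172–183.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

Zaitsev, A. Yu. (2002). Estimates for the strong approximation in multidimensional central limit theorem. In *Proceedings of the International Congress of Mathematicians, Beijing* **3** 107–116. arXiv:math/0304373.

Zucker, D. M. and Karr, A. F. (1990). Nonparametric survival analysis with time-dependent covariate effects: A penalized partial likelihood approach. *Ann. Statist.* **18** 329–353.
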